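# Warm starts in informed reversible jump algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed reversible jump algorithms rely on a Laplace approximation for each model. Gagnon (2021) makes them applicable to large and infinite model spaces by computing each approximation when it is first needed and storing it. He asks that these computations be independent of the path of the chain, which excludes starting the optimizer from the current fit. In this paper, we study how much path dependence can be tolerated. Stored values are never revised, so all transitions of a run are made by the same reversible kernel. The law of large numbers can nevertheless fail. For exact parameter proposals and neighbourhoods of bounded size, we prove that the strong law holds for every integrable function of the model indicator once the path-dependent errors are square summable. No condition on tails or mixing rates is needed, and the square is sharp. With normal parameter proposals, no sequence of tolerances is safe for all targets, but square summability suffices if Gaussian noise is added to the stored values. In a variable-selection example, an error of size $\varepsilon$ multiplies the inclusion odds by $\mathrm e^{-\varepsilon/4}$ for exponentially many iterations.

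## 1 Introduction

### 1.1 Informed reversible jump algorithms

Reversible jump (RJ) algorithms (Green, 1995) sample from the joint posterior $\pi(k,\mathbf x_k)$ of a model indicator $k$, in a countable set $\mathcal K$, and the parameters $\mathbf x_k$ of Model $k$. We omit the data from the notation and assume that $\pi(k)>0$ for all $k$.

The informed RJ of Gagnon (2021) combines ideas of Green (2003) and Zanella (2020). From Model $k$, it proposes a model in a neighbourhood $\mathbf N(k)\ni k$ according to

$$g(k,l)\propto h\big(\hat\pi(l)/\hat\pi(k)\big),\qquad l\in\mathbf N(k),\tag{1}$$

where $\hat\pi(l)$ is the Laplace approximation to $\pi(l)$. Typical choices are $h(x)=\sqrt x$ and $h(x)=x/(1+x)$. Parameters are then proposed from the normal approximation $q_l$ to $\pi(\cdot\mid l)$.

Each model requires an optimization, and these cannot all be run beforehand when $\mathcal K$ is large. Gagnon (2021, Section 2.3) therefore runs them on demand and stores the results. To guarantee validity, he requires that the results, and hence the starting points of the optimizer, do not depend on the path.

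### 1.2 Problems with warm starts

This requirement excludes the natural starting point for a new model, namely the fit of the neighbour from which it was discovered. An optimizer stops at a finite tolerance, so its output retains a trace of such a *warm start*.

One might expect this to be harmless. Since no stored value ever changes, every transition is computed from the same table, and every table defines a $\pi$-reversible kernel. However, the table records where the chain has been. Conditionally on the table, the path is not a Markov chain with that kernel.

The theory of adaptive MCMC does not settle the matter. Its standard results require containment or uniform drift conditions (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Laitinen and Vihola, 2024), which are hard to verify on an infinite model space. Gilks et al. (1998) allow adaptation at regeneration times, whereas new models are discovered in the middle of a tour. Liang et al. (2023) use past output to initialize approximate Laplace approximations, on a finite model space.

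The closest results that we know concern random walks in changing environments. Amir et al. (2020) show that changing each conductance of $\mathbb Z^2$ at most once, according to the path, can make the walk transient; see also Dembo et al. (2014). On general graphs, Park and Ray (2024) prove that recurrence is preserved when the absolute changes of the resistances are summable. If $c^\circ(e)$ is the probability flux across an edge $e$ and $\theta_e$ is its logarithmic change, the analogous condition here is $\sum_e|\theta_e|/c^\circ(e)<\infty$. This is very restrictive, since $\sum_e c^\circ(e)\le1$. Moreover, recurrence does not imply a law of large numbers.

### 1.3 Objectives

Our first objective is to find the accuracy at which warm starts become safe. For exact parameter proposals and bounded errors, we prove that $\sum_e\theta_e^2<\infty$ implies the strong law of large numbers (Theorem 1). We then show that the square cannot be improved (Theorem 2).

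Our second objective is to treat normal parameter proposals. No tolerance is then safe for every target (Theorem 2), but a simple randomization makes square summability sufficient again (Proposition 1).

### 1.4 Organization of the paper

Section 2 defines the samplers and Section 3 presents the main results. Section 4 computes the bias in a variable-selection example. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Stored inputs and resulting RJ

### 2.1 Specification of the stored inputs

An *edge* is a pair $e=\{k,l\}$ of distinct neighbouring models. The following assumptions hold throughout.

**Assumption 1.** The neighbourhoods are finite and symmetric, and they define a connected graph with at least two models.

**Assumption 2.** On $(0,\infty)$, $h$ is positive and non-decreasing, and $h(x)/x$ is non-increasing.

Assumption 2 covers both choices in Section 1.1, as well as $h(x)=x$.

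The *entry* of Model $k$ is a vector $\mathbf s_k$ containing $\log\hat\pi(k)$, the mean and covariance of $q_k$, and any tuning parameters for updates within the model. These are written in unconstrained coordinates, so that every vector defines admissible inputs. Let $\mathbf s_k^\circ$ be a deterministic reference entry, such as the one produced by an exact optimization. It need not approximate the posterior well.

A *rule* returns a value $\mathbf s_k=\mathbf s_k^\circ+\boldsymbol\delta_k$ when the entry is first needed. The *error* $\boldsymbol\delta_k$ may be any measurable function of the history of the algorithm and of fresh random numbers. We set $\boldsymbol\delta_k=0$ if the entry is never computed.

### 2.2 Resulting RJ

**Algorithm 1** (Informed RJ with stored inputs). Compute the entries in the neighbourhood of the initial model. Then, from the current state $(k,\mathbf x_k)$:

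1. Sample $l\sim g(k,\cdot)$ as in (1).
2. Compute and store the missing entries of $\mathbf N(l)$.
3. If $l=k$, update the parameters with a $\pi(\cdot\mid k)$-reversible kernel. Otherwise, sample $\mathbf y_l\sim q_l$ and move to $(l,\mathbf y_l)$ with probability
$$1\wedge\frac{\pi(l,\mathbf y_l)\,g(l,k)\,q_k(\mathbf x_k)}{\pi(k,\mathbf x_k)\,g(k,l)\,q_l(\mathbf y_l)}.$$
4. Return to Step 1.

We write $K_t$ for the model indicator after $t$ iterations.

### 2.3 The marginal sampler

The *marginal sampler* is Algorithm 1 with $q_k=\pi(\cdot\mid k)$, so that the only relevant error is the scalar error $\delta_k$ in $\log\hat\pi(k)$. It is the limit of the annealed RJ in Gagnon (2021, Appendix A.1). It is also the Metropolis–Hastings sampler on $\mathcal K$ that uses cheap approximations to propose and exact probabilities to accept.

Once the required entries are stored, this sampler crosses $e=\{k,l\}$ from $k$ with probability $c(e)/\pi(k)$, where

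$$c(e):=\pi(k)g(k,l)\wedge\pi(l)g(l,k).$$

Let $c^\circ(e)$ be the same flux computed from the reference entries, and let $\theta_e:=\log\{c(e)/c^\circ(e)\}$. By Assumption 2, $x\mapsto\log h(\mathrm e^x)$ is 1-Lipschitz. Therefore

$$|\theta_e|\le4\max\{|\delta_j|:j\in\mathbf N(k)\cup\mathbf N(l)\}.\tag{2}$$

## 3 Asymptotic results and analysis

### 3.1 Law of large numbers

**Theorem 1.** *Consider the marginal sampler with any rule, and let $f\in L^1(\pi)$ be a function on $\mathcal K$. Then*

$$\frac1n\sum_{t<n}f(K_t)\longrightarrow\pi(f)$$

*almost surely on the event*

$$\Big\{\sup_k|\delta_k|<\infty,\ \sum_{e\text{ crossed}}\theta_e^2<\infty\Big\}.$$

*In particular, if $\sup_k|\mathbf N(k)|<\infty$, the convergence holds almost surely on $\{\sum_k\delta_k^2<\infty\}$.*

A change of measure cannot prove this. An erroneous entry is used infinitely often, so even one error generally makes the law of the run singular with respect to that of the reference chain.

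The proof instead charges each edge only once, at its first crossing. By reversibility, changing the flux of an edge changes the relevant potential at its endpoints by $O(|\theta_e|)$ times the increment of that potential along the edge. The total bias is then at most a constant times $(\sum\theta_e^2)^{1/2}$ times the fluctuation of a martingale.

### 3.2 Analysis of the condition

We say that a sampler *fails* if there is a deterministic sequence $t_m\to\infty$ such that, almost surely,

$$\frac1{t_m}\sum_{t<t_m}\mathbb 1(K_t=k)\longrightarrow0\quad\text{for every }k\in\mathcal K.$$

A rule has *tolerances* $(\varepsilon_j)$ if the $j$-th entry that it computes has an error of norm at most $\varepsilon_j$.

**Theorem 2.** *Let $h(x)=x/(1+x)$. In each case below, there are a model space with $|\mathbf N(k)|\le5$, a target and a rule with the stated properties.*

*(a) Let $\phi\ge0$ satisfy $\phi(0)=0$ and $\liminf_{x\downarrow0}\phi(x)/x^2=0$. The rule satisfies $\sum_k\phi(\|\boldsymbol\delta_k\|)\le1$, and the marginal sampler fails.*

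*(b) Let $(\varepsilon_j)$ be positive and non-increasing, with $\sup_j j\varepsilon_j^2=\infty$. The rule has these tolerances, and the marginal sampler fails.*

*(c) Let $(\varepsilon_j)$ be any positive sequence. The rule has these tolerances, and Algorithm 1 with normal proposals fails.*

*Parts (a) and (b) also hold for Algorithm 1 with standard normal parameter posteriors and errors caused only by inexact maximizers.*

Theorems 1 and 2(a) give an exact criterion for the marginal sampler. Let $\phi$ be non-decreasing with $\phi(0)=0$. The condition $\sum_k\phi(|\delta_k|)<\infty$ guarantees the law of large numbers on all spaces with neighbourhoods of bounded size if and only if

$$\liminf_{x\downarrow0}\phi(x)/x^2>0.$$

In terms of tolerances, $\varepsilon_j=j^{-\alpha}$ is safe for $\alpha>1/2$ and unsafe for $\alpha<1/2$.

In the examples, passages between groups of models are slightly harder to cross if they were first approached from one particular side. This creates a drift in unexplored regions, as for the excited random walk of Benjamini and Wilson (2003). Part (c) also uses the fact that a tiny shift of a normal proposal changes its far tail by a constant factor.

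### 3.3 Method to use with normal parameter proposals

Fix $\sigma>0$. In the *randomized* version of Algorithm 1, the stored entry is $\mathbf s_k^\circ+\boldsymbol\delta_k+\sigma\mathbf Z_k$. Here $\mathbf Z_k$ is a standard normal vector, drawn once, after the rule has returned its value.

**Proposition 1.** *Suppose that, for every table fixed in advance, the ergodic averages of $f(k,\mathbf x_k)$ converge almost surely to $\pi(f)$. Then those of the randomized algorithm converge to $\pi(f)$ almost surely on $\{\sum_k\|\boldsymbol\delta_k\|^2<\infty\}$.*

*If the rule has tolerances $(\varepsilon_j)$, the law of the whole chain is within $(\sum_j\varepsilon_j^2)^{1/2}/(2\sigma)$ in total variation of that of the randomized algorithm without errors.*

The proof is an adapted Gaussian change of measure, in the spirit of Kakutani (1948). The use of noise to mask adaptivity is also familiar from adaptive data analysis (Dwork et al., 2015).

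## 4 Application: Variable selection

On a finite model space the table eventually stops changing, so warm starts do not affect the limit of ergodic averages. We now show that this may be of no practical help.

Let $\mathcal K=\{0,1\}^p$, with neighbours obtained by adding or deleting one covariate. Let $\pi(k)\propto\omega^{|k|}$, where $|k|$ is the number of covariates in Model $k$. This is the posterior in a normal linear regression with known variance, orthogonal covariates, independent priors and equal evidence for each covariate. The inclusion odds are $\omega$.

Run the marginal sampler with $h(x)=\sqrt x$ and reference entries $\log\pi(k)$. When a missing entry $l$ is computed as a member of $\mathbf N(y)$, let

$$\delta_l=\begin{cases}-\varepsilon&\text{if $l$ is obtained from $y$ by adding a covariate,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

This stylized rule represents an optimizer that starts from the fit of Model $y$ and stops slightly short when it has a new coefficient to estimate.

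**Theorem 3.** *Fix $\omega,\varepsilon,\rho>0$, and define $u^*$ by*

$$\frac{u^*}{1-u^*}=\omega\,\mathrm e^{-\varepsilon/4}.$$

*There is $a>0$ such that, for all large $p$ and every initial model,*

$$\mathbb P\Big(\big||K_t|/p-u^*\big|\le\rho\ \text{ for all }p/a\le t\le\mathrm e^{ap}\Big)\ge1-\mathrm e^{-ap}.$$

For small $\rho$, the chain thus spends an exponentially long time in a set of exponentially small posterior probability, even if it starts from $\pi$. Runs from different initial models agree on the wrong model size. Yet every table with errors in $[-\varepsilon,0]$ defines a $\pi$-reversible kernel whose spectral gap is at least of order $1/p$, by comparison with the Gibbs sampler.

## 5 Discussion

The independence requirement of Gagnon (2021) cannot simply be dropped, but it can be replaced by a square-summability condition. For general targets, we suggest combining warm starts with the randomization of Section 3.3. For normal posteriors, a standardized error $\varepsilon$ in the maximizer costs $\varepsilon^2/2$ in log density. The condition then says that the optimization gaps are summable.

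Our results leave some cases open. The criterion in terms of $\phi$ is exact, but we have not decided borderline tolerances such as $\varepsilon_j=j^{-1/2}$. We have not shown that the condition of Proposition 1 is necessary for the randomized algorithm. The targets in Theorem 2 are designed to be unfavourable, and weaker conditions should suffice under a uniform drift condition.

## A Proofs

The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1

The last assertion follows from the first and (2). By linearity, we may assume that $f\ge1$. Clipping the errors at an integer $R$ leaves the run unchanged on $\{\sup_k|\delta_k|\le R\}$, so we may assume that all $\theta_e$ are bounded by a constant.

**Step 1: continuous time and localization.** Perform the iterations at the points of an independent Poisson process of rate one. Until Step 5, $t$ denotes continuous time. Let $c_t(e)=c(e)$ if $e$ has been crossed by time $t$, and $c_t(e)=c^\circ(e)$ otherwise. Give the first crossing of $e$ the mark $\theta_e$, and later crossings the mark $0$. A crossing with mark $\theta$ multiplies $c_t(e)$ by $\mathrm e^\theta$.

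An edge $e=\{k,l\}$ at the current model $k$ is crossed with a mark in $\mathrm d\theta$ at rate

$$\mu_t(e,\mathrm d\theta)=\frac{\mathrm e^\theta c_t(e)}{\pi(k)}\,\nu_{t,e}(\mathrm d\theta),\tag{4}$$

where $\nu_{t,e}$ is a probability measure. For an uncrossed edge, it is the law of $\theta_e$ given the past and given that $l$ is proposed. For a crossed edge, it is the point mass at $0$.

Define

$$B_t:=\int_0^t\sum_{e\ni K_u}\int(1-\mathrm e^{-\theta})^2\mu_u(e,\mathrm d\theta)\,\mathrm du.$$

This is the compensator of the sum of $(1-\mathrm e^{-\theta_e})^2$ over crossed edges. That sum has bounded jumps, so $B_\infty<\infty$ almost surely on the event in the theorem.

Fix an integer $n$. If $B_t-B_n$ ever reaches $1/4$, continue the process with all marks equal to zero. Property (4) is preserved, and on $\{B_\infty<\infty\}$ nothing is modified when $n$ is large. Restarting at time $n$, we may therefore assume that

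$$B_\infty\le1/4.$$

**Step 2: fixed environments.** Call $c$ *admissible* if $|\log(c/c^\circ)|$ is at most the bound on the marks. The Markov process with rates $c(k,l)/\pi(k)$ is irreducible and $\pi$-reversible, and its total rates are bounded. It is therefore positive recurrent.

Fix $o\in\mathcal K$ and let $\tau$ be its hitting time. Set $\xi:=\int_0^\tau f(K_t)\,\mathrm dt$ and, for $\lambda>0$,

$$v(k)=v^c_\lambda(k):=\mathbb E^c_k\,\mathrm e^{-\lambda\xi}.$$

Then $v(o)=1$ and

$$\sum_lc(k,l)\{v(l)-v(k)\}=\lambda\pi(k)f(k)v(k),\qquad k\ne o.\tag{5}$$

For bounded functions, the sums

$$\mathcal E_c(v,\chi):=\sum_{\{k,l\}}c(k,l)\{v(l)-v(k)\}\{\chi(l)-\chi(k)\},\qquad\langle v,\chi\rangle:=\sum_{k\ne o}\pi(k)f(k)v(k)\chi(k)$$

converge absolutely. For bounded $\chi$ with $\chi(o)=0$, equation (5) gives

$$\mathcal E_c(v,\chi)+\lambda\langle v,\chi\rangle=0.\tag{6}$$

If $v'$ corresponds to another environment $c'$, the difference $w:=v'-v$ thus satisfies

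$$\mathcal E_{c'}(w,\chi)+\lambda\langle w,\chi\rangle=(\mathcal E_c-\mathcal E_{c'})(v,\chi).\tag{7}$$

**Lemma 1.** *Suppose that $c'(e)=\mathrm e^\theta c(e)$ for $e=\{k,l\}$, and that $c'=c$ elsewhere. Then $v'(l)-v(k)=\gamma\{v(l)-v(k)\}$ for some $\gamma$ between $1$ and $\mathrm e^{-\theta}$.*

*Proof.* The right side of (7) is $J\{\chi(l)-\chi(k)\}$, where

$$J=c'(e)(\mathrm e^{-\theta}-1)\{v(l)-v(k)\}.$$

If $w(k)$ and $w(l)$ were both positive, the choice $\chi=w^+\wedge w(k)\wedge w(l)$ would make the right side zero and the left side positive. Similarly, they are not both negative. Hence $w(l)$ lies between $0$ and $\Delta:=w(l)-w(k)$.

Taking $\chi=w$ gives $c'(e)\Delta^2\le J\Delta$, so $\Delta$ lies between $0$ and $J/c'(e)$. The same is then true of $w(l)$, which is the claim. ∎

Let $c(o):=\sum_lc(o,l)$. An excursion from $o$ starts at $l$ with probability $c(o,l)/c(o)$. For such an excursion, put $m_j^c(\lambda):=\mathbb E^c(1-\mathrm e^{-\lambda\xi})^j$.

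**Lemma 2.** *Uniformly over admissible $c$, we have $c(o)m_1^c(\lambda)/\lambda\to\langle1,1\rangle$ as $\lambda\downarrow0$. Moreover, $\sum_{i\ge1}\sup_c m_2^c(1/i)<\infty$.*

*Proof.* Taking $\chi=\mathbb 1(\cdot\ne o)$ and $\chi=1-v$ in (6) gives

$$\psi(\lambda):=c(o)m_1^c(\lambda)=\lambda\langle v,1\rangle,\qquad\mathcal E_c(v,v)=\lambda\langle v,1-v\rangle.$$

Thus $\psi(\lambda)=\mathcal E_c(v,v)+\lambda\langle v,v\rangle$. By (6), this is the minimum of that quadratic form over bounded functions equal to one at $o$.

We also have $c(o)m_2^c(\lambda)=2\psi(\lambda)-\psi(2\lambda)$. Using $v_\lambda$ as a trial function for $\psi(2\lambda)$ gives the first inequality below, and Jensen's inequality $v_{2\lambda}\ge v_\lambda^2$ gives the second:

$$\mathcal E_c(v,v)\le c(o)m_2^c(\lambda)\le2\mathcal E_c(v,v).\tag{8}$$

Now apply (7) to the pair $(c^\circ,c)$ with $\chi=w=v^c-v^\circ$. By the Cauchy–Schwarz inequality,

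$$\mathcal E_c(w,w)+\lambda\langle w,w\rangle\le C\,\mathcal E_{c^\circ}(v^\circ,v^\circ).\tag{9}$$

Hence $\langle w,w\rangle\le C\langle v^\circ,1-v^\circ\rangle$. Since $v^\circ\uparrow1$ as $\lambda\downarrow0$, dominated convergence proves the first assertion. In particular, $\mathbb E^{c^\circ}\xi<\infty$.

Finally, (8) and (9) give $m_2^c\le Cm_2^{c^\circ}$, and $\sum_i(1\wedge\xi^2/i^2)\le2\xi$. This proves the second assertion. ∎

**Step 3: comparison with the frozen environment.** As in Amir et al. (2020) and Park and Ray (2024), we follow a potential that is updated with the environment.

**Lemma 3.** *Restart the adaptive process at a finite stopping time and condition on the past. Let $k$ and $c$ be the current model and environment, and let $\beta$ be the expected increase of $B$ before $\tau$. Then $Y:=\mathrm e^{-\lambda\xi}$ satisfies*

$$|\mathbb EY-v_\lambda^c(k)|\le2\sqrt\beta\,\operatorname{sd}(Y).$$

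*Proof.* Let $D_t:=\exp(-\lambda\int_0^tf(K_u)\,\mathrm du)$ and $M_t:=D_tv_\lambda^{c_t}(K_t)$, both stopped at $\tau$. Then $0\le M_t\le1$. Since $f\ge1$, $M_t\to Y$, whether or not $\tau$ is finite. Write $M=M_0+W+A$, with $W$ a martingale and $A$ absolutely continuous. Let $Q$ be the predictable quadratic variation of $W$.

For an edge from the current model, write $\nabla_ev$ for the increment of $v^{c_t}_\lambda$ along it. By Lemma 1, a crossing with mark $\theta$ changes $M$ by $\Delta M=D_t\gamma\nabla_ev$. By (4) and (5), $M$ decreases between crossings at rate $\sum_e\int D_t\mathrm e^{-\theta}\nabla_ev\,\mu_t(e,\mathrm d\theta)$. Therefore

$$A_t'=\sum_e\int\Big(1-\frac{\mathrm e^{-\theta}}\gamma\Big)\Delta M\,\mu_t(e,\mathrm d\theta),\qquad Q_t'=\sum_e\int(\Delta M)^2\mu_t(e,\mathrm d\theta).$$

Since $|1-\mathrm e^{-\theta}/\gamma|\le|1-\mathrm e^{-\theta}|$, the total variation of $A$ on $[0,t]$ is at most $(B_{t\wedge\tau}Q_t)^{1/2}$. Thus $\|A_t\|_2\le\|W_t\|_2/2$.

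The norm $\|W_t\|_2$ is finite because rates and jumps are bounded. Then $\|W_t\|_2\le1+\|W_t\|_2/2$, so $W$ is bounded in $L^2$. Centring the identity $Y=M_0+W_\infty+A_\infty$ gives $\|W_\infty\|_2\le2\operatorname{sd}(Y)$. Finally,

$$|\mathbb EY-M_0|=|\mathbb EA_\infty|\le\sqrt\beta\,\|W_\infty\|_2.\qquad∎$$

**Step 4: the law of large numbers in continuous time.** Let $P$ be the conditional probability that $\tau<\infty$. Letting $\lambda\downarrow0$ in Lemma 3 gives $1-P\le\sqrt{P(1-P)}$, so $P\ge1/2$ from every starting time. By Lévy's zero–one law, $o$ is visited at arbitrarily large times. All edges at $o$ are therefore eventually crossed, after which $c(o)$ is constant. Number the subsequent visits to $o$ by $i=1,2,\ldots$

Let $\mathcal G_i$ and $c^{(i)}$ be the history and the environment at the start of the $i$-th visit. Let $\xi_i$ be the integral of $f$ over the following excursion, and $\beta_i$ the conditional expectation of the increase of $B$ during it. Set

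$$Z_i:=1-\mathrm e^{-\xi_i/i},\qquad z_i:=\mathbb E[Z_i^2\mid\mathcal G_i],\qquad m_{j,i}:=m_j^{c^{(i)}}(1/i).$$

Apply Lemma 3 just after the jump from $o$, with $\lambda=1/i$ and with $\lambda=2/i$. Use $\operatorname{sd}(Y^2)\le2\operatorname{sd}(Y)\le2\|1-Y\|_2$, and average over that jump with the Cauchy–Schwarz inequality. This gives

$$\big|\mathbb E[Z_i\mid\mathcal G_i]-m_{1,i}\big|\le2\sqrt{\beta_iz_i},\qquad z_i\le m_{2,i}+8\sqrt{\beta_iz_i}.$$

The second inequality implies $z_i\le2m_{2,i}+64\beta_i$. Since $\sum_i\mathbb E\beta_i\le1/4$, Lemma 2 yields $\sum_i\mathbb EZ_i^2<\infty$. The first inequality and martingale convergence then show that $\sum_i(Z_i-m_{1,i})$ converges almost surely.

Also $\sum_iZ_i^2<\infty$ and $\xi_i/i=Z_i+O(Z_i^2)$, so $\sum_i(\xi_i/i-m_{1,i})$ converges. By Kronecker's lemma and Lemma 2,

$$\frac1n\sum_{i\le n}\xi_i\longrightarrow\frac{\langle1,1\rangle}{c(o)}.$$

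Given $c(o)$, the sojourns at $o$ are independent exponentials with mean $\pi(o)/c(o)$. The integral of $f$ over $n$ complete cycles, divided by $n$, thus tends to $\pi(f)/c(o)$. Dividing by the same statement for $f=1$, and interpolating by monotonicity, gives $t^{-1}\int_0^tf(K_u)\,\mathrm du\to\pi(f)$.

**Step 5: discrete time.** Return to the original sampler, and condition on a discrete run in the event of the theorem. With $E_t$ the independent exponential holding times, we have shown that, for almost every such run,

$$X_n:=\frac1n\sum_{t<n}f(K_t)E_t\longrightarrow\pi(f)\quad\text{almost surely.}$$

Let $a_n:=n^{-1}\sum_{t<n}f(K_t)$. The variables $X_n/a_n$ have conditional mean one and variance at most one, so they are uniformly integrable. Every limit point $a\in[1,\infty]$ of $(a_n)$ therefore satisfies $\pi(f)/a=1$. ∎

### A.2 Proof of Theorem 2

We use unnormalized model masses, still denoted by $\pi$. Unless stated otherwise, each model has one standard normal parameter and its entry is exact. Parameter updates are exact draws.

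**Step 1: rungs.** A *rail* is a path of models of equal mass. A *rung* is a symmetric path of three or five models that joins interior models of two rails. Its masses are proportional to a small number $\eta$, and its two ends have mass $\eta$. Only the entry of its centre $z$ may be perturbed.

An *attempt* starts when an end of a rung is proposed from a rail. It finishes when the chain is next on a rail, which is immediate if the proposal is rejected. At an interior rail model $u$, the normalizing constant in (1) tends to $3/2$ as $\eta\to0$. A given adjacent rung is thus attempted with probability

$$(2/3+o(1))\,\eta/\pi(u).\tag{10}$$

By symmetry, the chain leaves $z$ towards either side with probability $1/2+o(1)$, whatever its parameter value. Moves out of the other models do not depend on the parameter. The series law for conductances therefore applies to the stationary fluxes between models. Let $\varrho$ be the limit of the sum of $\eta/\text{flux}$ over the edges from a rail to $z$. The limiting probability that an attempt crosses the rung is then $3/(4\varrho)$, in either direction.

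We use three designs, each with a perturbation of small norm $\varepsilon$.

*Design I (marginal sampler).* The masses are $\eta,\eta/2,\eta$. Put $H:=h(\hat\pi(z)/\eta)$. The normalizing constants at an end and at the centre tend to $3/2+H$ and $5/2-2H$. Divided by $\eta$, the two fluxes tend to

$$\frac1{3/2+H}\qquad\text{and}\qquad\frac H{3/2+H}\wedge\frac{1-H}{5-4H}.$$

For the exact entry, $H=1/3$ and the two terms of the minimum are equal. The error $\delta_z=-\varepsilon$ lowers $H$ by an amount of order $\varepsilon$. For $H\le1/3$ we have $\varrho=(3/2+H)(1+1/H)$, whose derivative at $1/3$ is negative. So $\varrho$ increases by an amount of order $\varepsilon$.

*Design II (normal posteriors).* Keep these masses, and let the maximizer returned for $z$ be $x>0$ instead of $0$. Then $q_z=\mathcal N(x,1)$ and $\log\hat\pi(z)$ is lowered by $x^2/2$. Choose $x$ so that $x^2+x^4/4=\varepsilon^2$. Now $H$ changes by $O(\varepsilon^2)$. Up to a relative error $O(\varepsilon^2)$, the flux into $z$ is multiplied by the overlap of the two normal densities,

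$$2\Phi(-x/2)=1-\varepsilon/\sqrt{2\pi}+O(\varepsilon^2).$$

Again $\varrho$ increases by an amount of order $\varepsilon$.

*Design III (part (c)).* Let $R:=1/(2\varepsilon)$ and $G:=1/\{1-\Phi(R)\}$. The masses are $\eta,G\eta,G\eta,G\eta,\eta$. Give $z$ a smooth parameter density that:

- equals the standard normal density near $0$ and has its unique global maximum at $0$;
- is at least $1/4$ on $[R,R+3]$;
- gives mass $o(1/G)$ to $(-\infty,R)$ as $\varepsilon\to0$.

Its Laplace approximation is $q_z=\mathcal N(0,1)$, with $\hat\pi(z)=\pi(z)$. The perturbation moves the mean of $q_z$ to $-\varepsilon$ and changes nothing else. The flux between $z$ and a neighbour $y$ is

$$G\eta\int g(y,z)q_z(x)\wedge g(z,y)\pi(x\mid z)\,\mathrm dx.$$

Let $\eta\to0$ and then $\varepsilon\to0$, so that $g(y,z)\to1/2$ and $g(z,y)=1/3$. Divided by $\eta$, this flux tends to $1/2$ for the exact entry and to $\mathrm e^{-1/2}/2$ for the perturbed one. The other two fluxes, divided by $\eta$, tend to $2/5$. Thus $\varrho$ tends to $7$ and to $5+2\sqrt{\mathrm e}$, respectively.

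In every design, the crossing probabilities are therefore $r$ for an exact rung and $r(1-\vartheta)$ for a perturbed one. For small $\varepsilon$, $r$ is bounded away from $0$ and $1$, and $\vartheta\le1/2$. There is a constant $b>0$ such that

$$\vartheta\ge b\varepsilon\ \text{ in Designs I and II},\qquad\vartheta\ge b\ \text{ in Design III}.\tag{11}$$

**Step 2: the model space and the rule.** The space consists of stages $m=1,2,\ldots$, each with its own $\varepsilon$ and $\vartheta$. For stage $m$, let

$$L:=\lceil16^m/\vartheta\rceil,\qquad M:=\lceil4^m\vartheta^2L^3\rceil.$$

The stage has rails $0,\ldots,L$, each with $M+2$ models. Corresponding interior models of consecutive rails are joined by rungs. An end of rail $L$ is joined to an end of rail $0$ of the next stage. Every model has at most four other neighbours. The stage contains at most $C_m/\vartheta^2$ models, where $C_m$ depends only on $m$.

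Rail $L$ has total mass $2^{-m}$. Each model on the other rails has mass $\kappa_m$, and the rungs have scale $\eta_m$. We choose $\kappa_1,\eta_1,\kappa_2,\eta_2,\ldots$ in this order, each sufficiently small. In particular, the total mass is at most $2$. The chain starts on rail $0$ of stage $1$.

The rule perturbs the centre of a rung if its entry is computed during an attempt from the higher-numbered rail. A rung that has never been attempted is thus crossed upwards with probability $r$ and downwards with probability $r(1-\vartheta)$.

**Step 3: one stage.** First delete all stages after the $m$-th. Removing the rungs of stage $m$ leaves $L+1$ classes. Class $0$ consists of rail $0$ and all earlier stages, and class $i\ge1$ is rail $i$. In this step, attempts are those of stage $m$. Measure time in units of $3/(2M\eta_m)$ iterations, and let $\eta_m\to0$ with everything else fixed.

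With probability tending to one, all entries of class $0$ are stored before the first attempt. Between attempts, the sampler is then a fixed $\pi$-reversible chain on a class, and its model indicator regenerates at each rail model $u_0$. The mean length of a tour from $u_0$ is the mass of the class divided by $\pi(u_0)$, and a tour visits $u$ on average $\pi(u)/\pi(u_0)$ times. By (10), it contains an attempt on a given adjacent rung with probability $(2/3+o(1))\eta_m/\pi(u_0)$.

In the limit, the next rung is therefore uniform among those adjacent to the class. The waiting time is an independent exponential, whose mean is the mass of the class for classes $0$ and $L$, and half that mass otherwise. The attempts themselves take no time.

Let $S$ be the limiting sequence of classes from which attempts are made, stopped at the $L$-th attempt from class $L$. Let $\bar S$ be the sequence obtained by treating every rung as new. It is a birth–death chain with upward and downward probabilities $r/2$ and $r(1-\vartheta)/2$, the inward probability being doubled at the two ends.

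From any start, the expected number of visits of $\bar S$ to class $i$ before it stops is at most

$$C/\vartheta+2L(1-\vartheta)^{L-i}.\tag{12}$$

Indeed, from $i<L$ the chain reaches $L$ without returning to $i$ with probability at least $r\vartheta/2$. This bounds the visits made before $L$ is hit. Between two visits to $L$, the expected number of visits to $i$ is the ratio of their stationary masses, which is at most $2(1-\vartheta)^{L-i}$. The bound (12) is at most $CL$ for all $i$, and at most $C/\vartheta$ for $i=0$.

At the $j$-th attempt, let $n_j$ count the earlier attempts made from classes within distance one of the current class. At most $n_j$ adjacent rungs are not new. The conditional transition probabilities of $S$ thus differ from those of $\bar S$ by at most $C\vartheta(1\wedge n_j/M)$. In both processes, all possible transitions have probabilities bounded below. By the chain rule for relative entropy,

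$$\operatorname{KL}(\bar S\,\|\,S)\le\frac{C\vartheta^2}M\,\mathbb E_{\bar S}\sum_jn_j\le\frac{C\vartheta^2L^3}M\le C4^{-m}.$$

The middle inequality uses (12): on average there are at most $CL^2$ attempts, and each is followed by at most $CL$ attempts from nearby classes. By Pinsker's inequality, $S$ and $\bar S$ are within $C2^{-m}$ in total variation.

For $\bar S$, the expected time in class $0$ is at most $C/\vartheta$, so this time exceeds $4^m/\vartheta$ with probability at most $C4^{-m}$. The time in class $L$ is a sum of $L$ exponentials of mean $2^{-m}$. By Chebyshev's inequality, it exceeds $8^m/(2\vartheta)$ with probability at least $1-4/L$.

Let $t_m$ be the number of iterations in $8^m/(2\vartheta)$ units. For small enough $\eta_m$, we obtain

$$\mathbb P\Big(\frac1{t_m}\sum_{t<t_m}\mathbb 1(K_t\in\text{class }0)>2^{2-m}\Big)\le C2^{-m}.\tag{13}$$

Now restore the later stages. They affect the run only through the proposal weight of one model of mass $\kappa_{m+1}$, until that model is proposed. This weight vanishes as $\kappa_{m+1}\to0$. For small enough $\kappa_{m+1}$, (13) therefore remains true, whatever the later choices.

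Every fixed model belongs to class $0$ for all large $m$. By the Borel–Cantelli lemma, the sampler fails.

**Step 4: the size of the errors.** It remains to choose $\varepsilon$ in each stage, which is done before choosing the masses.

For (a), use Design I or II. By (11), stage $m$ contributes at most $C_m\phi(\varepsilon)/(b\varepsilon)^2$ to $\sum_k\phi(\|\boldsymbol\delta_k\|)$. Choose a small $\varepsilon$ for which this is at most $2^{-m}$.

For (b), use the same designs. Replacing $\varepsilon_j$ by $\varepsilon_j\wedge j^{-1/4}$, we may assume that $\varepsilon_j\to0$. Since $j\varepsilon_j^2$ is unbounded, there is an arbitrarily large $j_m$ such that, with $\varepsilon=\varepsilon_{j_m}$, stages $1,\ldots,m$ contain fewer than $j_m$ models. Let the rule perturb a centre of stage $m$ only if its entry is among the first $j_m$ computed. The tolerances are then respected. The restriction has no effect until a model of stage $m+1$ is proposed, so Step 3 is unchanged.

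For (c), use Design III. The bound on the size of each stage no longer depends on $\varepsilon$. We can thus choose $j_m$ first, take a small $\varepsilon\le\min_{j\le j_m}\varepsilon_j$, and restrict the rule as in (b). ∎

### A.3 Proof of Proposition 1

Index the errors and the noise vectors in the order of computation. Fix an integer $R$, and replace the errors by zero from the first time that $\sum_j\|\boldsymbol\delta_j\|^2$ would exceed $R$. The run is unchanged when the full sum is at most $R$, so it suffices to treat this modified rule.

The partial products of

$$\Lambda:=\prod_j\exp\Big(-\frac{\boldsymbol\delta_j^T\mathbf Z_j}\sigma-\frac{\|\boldsymbol\delta_j\|^2}{2\sigma^2}\Big)$$

form an $L^2$-bounded martingale. The limit is positive because $\sum_j\boldsymbol\delta_j^T\mathbf Z_j$ converges almost surely. Thus $\mathrm d\mathbb Q:=\Lambda\,\mathrm d\mathbb P$ defines a probability measure equivalent to $\mathbb P$.

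Under $\mathbb Q$, each $\mathbf Z_j+\boldsymbol\delta_j/\sigma$ is standard normal given the past, and all other conditional laws are unchanged. The chain consequently has the same law as if a table with independent entries $\mathcal N(\mathbf s_k^\circ,\sigma^2I)$ had been drawn in advance. By Fubini's theorem, its averages converge to $\pi(f)$ almost surely under $\mathbb Q$, and hence under $\mathbb P$.

For square-summable tolerances no modification is needed, and $\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\sum_j\varepsilon_j^2/(2\sigma^2)$. Pinsker's inequality gives the last assertion. ∎

### A.4 Proof of Theorem 3

All errors lie in $[-\varepsilon,0]$. Given the past, each coordinate is therefore flipped with probability between $b_1/p$ and $b_2/p$, for positive constants depending only on $\omega$ and $\varepsilon$. Let $T:=\lfloor\mathrm e^{ap}\rfloor$ and fix a small $\kappa>0$.

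**Step 1: the chain does not return.** Let $d$ be the Hamming distance, and let $\gamma:=\frac12\wedge\frac{b_1}{8b_2}$. While $D_t:=d(K_t,y)\le\gamma p$, this distance increases with probability at least $b_1/2$ and decreases with probability at most $b_1/8$. Consequently, in all cases,

$$\mathbb E\big[2^{-D_{t+1}}\mid\mathcal F_t\big]\le(1-b_1/8)\,2^{-D_t}+2^{1-\gamma p}.$$

Iterating from time $t'$ with $y=K_{t'}$ gives $\mathbb P(d(K_{t'},K_{t''})\le6)\le C\mathrm e^{-a_1p}$ whenever $t''-t'\ge\kappa p$, for some $a_1>0$ depending on $\kappa$. Let $\Omega_t$ be the event that no such pair of times occurs up to time $t$. Then $\mathbb P(\Omega_T^c)\le CT^2\mathrm e^{-a_1p}$. On $\Omega_t$, every ball of radius three has been occupied at no more than $\kappa p+1$ times.

**Step 2: the transition probabilities.** Work on $\Omega_t$. Let $y$ be $K_t$ or one of its neighbours, and complete the entries of $\mathbf N(y)$. Apart from the initial model, any neighbour of $y$ whose entry was not computed from $y$ had it computed from some $y'$ with $d(y,y')=2$. Such a $y'$ is the initial model or was proposed from within distance three of $y$, and it shares two neighbours with $y$. Thus all but $O(\kappa p)$ neighbours of $y$ carry the error that (3) prescribes relative to $y$.

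Put

$$u:=\frac{|K_t|}p,\qquad\beta:=\mathrm e^{-\varepsilon/2},\qquad U:=(1-u)\sqrt\omega,\qquad V:=\frac u{\sqrt\omega},\qquad S:=\beta U+V.$$

The normalizing constant of $g(y,\cdot)$ is $p\,\mathrm e^{-\delta_y/2}\{S+O(\kappa)\}$. The probability of moving from $k=K_t$ to a neighbour $l$ is therefore

$$g(k,l)\wedge\frac{\pi(l)g(l,k)}{\pi(k)}=\sqrt{\frac{\pi(l)}{\pi(k)}}\ \frac{\mathrm e^{\delta_l/2}\wedge\mathrm e^{\delta_k/2}}{pS}\,\{1+O(\kappa)\}.$$

Let $I_t:=\mathbb 1(\delta_{K_t}=-\varepsilon)$. Up to $O(\kappa)$, the moves have the following probabilities.

| | Addition, with $I_{t+1}=1$ | Deletion, with $I_{t+1}=0$ |
|---|---|---|
| $I_t=1$ | $\beta U/S$ | $\beta V/S$ |
| $I_t=0$ | $\beta U/S$ | $V/S$ |

**Step 3: the drift.** Define

$$X_t:=|K_t|+\frac{(1-\beta)V}{\beta(U+V)}\,I_t.$$

The coefficient of $I_t$ is a bounded Lipschitz function of $u$. For large $p$, both rows of the table give

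$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]=\frac{\beta U^2-V^2}{(U+V)S}+O(\kappa).$$

The leading term is positive for $u<u^*$ and negative for $u>u^*$. Choose $\kappa$ so that, on $\Omega_t$, the drift is at most $-b_3<0$ whenever $u\ge u^*+\rho/2$.

Suppose that $\Omega_T$ holds and that $|K_t|/p>u^*+\rho$ for some $t\in[p/a,T]$. Let $t'$ be the start of the current stretch above $u^*+\rho/2$.

- If $t'>0$, then $t-t'\ge\rho p/3$ and $X_t\ge X_{t'}$.
- If $t'=0$, then $t-t'\ge p/a$ and $X_t-X_{t'}\ge-p-C$.

For small $a$, in both cases the martingale part of $X$ has increased by at least $b_3(t-t')/2$. Its increments are bounded. By Azuma's inequality and a union bound over $(t',t)$, this has probability at most $CT^2\mathrm e^{-a_2p}$, where $a_2>0$ does not depend on $a$.

Deviations below $u^*-\rho$ are treated in the same way. Taking $a$ small enough, and in particular $a<(a_1\wedge a_2)/4$, completes the proof. ∎
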